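\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Permutation-based oracle confidence bounds for the false discovery proportion without closed testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation methods give simultaneous confidence bounds for the false discovery proportion (FDP) under unknown dependence. Ideally their reference distribution would be computed from the true hypotheses only. Existing methods approach this oracle through closed testing, which is expensive and can stay far from it.
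We show that the unknown set of true hypotheses can be handled without any multiplicity correction. In particular, all hypotheses with a small unadjusted \emph{p}-value may be deleted from the reference distribution, at an explicit finite-sample cost that does not depend on the number of hypotheses. For the max\emph{T} method, deleting the \emph{p}-values up to $s$ raises the error rate from $a$ to at most $a+s+\sqrt{2as}$, and this price is optimal.
Consider $m$ rank statistics, or \emph{t}-statistics of sub-Gaussian variables, based on $n$ observations. If few false hypotheses escape deletion and $\log m=o(n)$, then our bounds asymptotically match those of an oracle who knows the true hypotheses and their joint distribution. This holds for every dependence structure and every shape of the bounds. No valid method achieves it when $\log m$ is of order $n$.
\end{abstract}

\section{Introduction}

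A researcher who tests many hypotheses usually wants to choose the rejection cut-off after seeing the data, and still know what fraction of the rejections may be wrong. This fraction is the false discovery proportion (FDP). A confidence envelope bounds the number of false positives at all cut-offs at once, and so bounds the FDP at whichever cut-off is chosen \citep{GW06,GS11}.

Permutations allow an envelope to adapt to the dependence between the tests. \citet{HSG19}, building on \citet{M06}, construct such envelopes for any ordered family of candidate shapes. Their construction contains the max\emph{T} method \citep{WY93} and the confidence bound for Significance Analysis of Microarrays \citep[SAM;][]{HG18}. Related methods are in \citet{BNR20} and \citet{A23}.

The proofs for these methods start from an \emph{oracle} envelope, which uses only the true hypotheses. As these are unknown, the single-step method uses all hypotheses instead. To recover part of the loss, one derives a simultaneous confidence statement about which hypotheses are false, and takes the worst case over the configurations that remain. This is the idea behind step-down methods and the iterative method of \citet{HSG19}. Its limit is closed testing, which has also been shown to contain all admissible methods \citep{GHS21}. The worst case runs over exponentially many sets. Later work has therefore developed shortcuts \citep{VFG23}, or has followed \citet{HSG19} in checking only a random sample of the sets \citep{H25}.

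How close any valid method can come to the oracle is a different question. The closest result is by \citet{MMB11}. They prove that max\emph{T} attains the oracle threshold if the tests form many independent blocks and the false hypotheses are sparse. \citet{ABR10} and \citet{CCKK22} study resampling under general dependence, for maxima and related norms. These results do not cover FDP envelopes.

In this paper the oracle is reached by a different route. We prove that the confidence statement about the false hypotheses \emph{need not be simultaneous} (Theorem \ref{thm:plugin}). This has the following consequences.

First, one may delete every hypothesis with a small unadjusted \emph{p}-value and run the single-step method once on the rest. We call this \emph{trimming}. \citet{XPK05} proposed such a deletion for estimating the false discovery rate, without a confidence guarantee. We show that an explicit correction makes it valid in finite samples, under the usual invariance assumption alone. For max\emph{T} the correction is optimal among all methods that adapt equally well (Theorem \ref{thm:price}). Apart from the correction, trimming is at least as powerful as closed testing with the standard local tests, if it deletes everything that passes the cut-offs of interest. Its power can tend to one while that of closed testing tends to zero.

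Second, the trimmed envelope asymptotically matches that of an oracle who knows both the true hypotheses and their joint distribution (Theorem \ref{thm:oracle}). The dependence is arbitrary, and sparsity is required only of those false hypotheses that miss unadjusted significance. The result holds for $\log m=o(n)$, and no method can extend this range (Theorem \ref{thm:lower}).

We also settle the validity of the random-subset approximation of \citet{HSG19}, which they left open. Its coverage can be arbitrarily close to zero, and our correction repairs it.

Section \ref{sec:single} recalls the single-step method. The new method is in Section \ref{sec:plugin} and its oracle property in Section \ref{sec:oracle}. Section \ref{sec:compare} compares it with closed testing.

\section{Single-step procedures}\label{sec:single}

\subsection{Setting and notation}

We observe data $X$ and test $H_1,\dots,H_m$ with real statistics $T_1(X),\dots,T_m(X)$, rejecting for large values. For \emph{p}-values one changes the sign. The indices of the true hypotheses form the set $\N$. At cut-off $t$ we reject $\R(t)=\{i:T_i(X)>t\}$ and incur $V(t)=\#(\R(t)\cap\N)$ false positives. Inequalities between functions are meant pointwise, so $f\not\le B$ says that $f(t)>B(t)$ for some $t$.

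\begin{definition}
An \emph{envelope} is a non-increasing function $B:\mathbb{R}\to[0,\infty]$, possibly random. Its \emph{error rate} is $\PP(V\not\le B)$. It is a \emph{confidence envelope} if this is at most $\alpha$.
\end{definition}

Dividing a confidence envelope by $\#\R(t)$ gives simultaneous bounds for the FDP. Cut-offs too lenient to be of interest are excluded by setting $B=\infty$ there.

\subsection{Permutation framework}

Let $G$ be a finite group of transformations of the sample space. We make the same assumption as \citet{HSG19}.

\begin{assumption}\label{as:inv}
For every $g'\in G$, the array $(T_i(gX))_{i\in\N,\,g\in G}$ keeps its distribution when $X$ is replaced by $g'X$.
\end{assumption}

The statistics of the false hypotheses may depend on those of the true ones in any way.

Let $g_1$ be the identity and let $g_2,\dots,g_w$ be independent and uniform on $G$. In Section \ref{sec:plugin} they may also be drawn without replacement from $G\setminus\{g_1\}$. We view $T_i^j=T_i(g_jX)$ as a matrix with rows $j$ and columns $i$.

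Restricted to the columns in $\N$, the rows are exchangeable. Indeed, we may replace $X$ by $g_0X$ with $g_0$ uniform on $G$, and then $g_1g_0,\dots,g_wg_0$ is a uniform sample from $G$. Write
\[
\R_I^j(t)=\{i\in I:T_i^j>t\},\qquad R_I^j(t)=\#\R_I^j(t),
\]
and omit $I$ if it is $\{1,\dots,m\}$. Thus $V=R^1_\N$.

\subsection{Candidate envelopes and closed testing}

Fix an integer $1\le h<w$ and a totally ordered family $\BB$ of non-random envelopes. For $I\subseteq\{1,\dots,m\}$ let
\begin{equation}\label{eq:BI}
B_I=\min\big\{B\in\BB:\ \#\{2\le j\le w:R_I^j\not\le B\}<h\big\}.
\end{equation}
We assume that minima of this form exist. This holds for any finite family that contains $B\equiv\infty$, and for the following two families.
\begin{itemize}
\item The max\emph{T} family has $B^\lambda(t)=0$ for $t\ge\lambda$ and $B^\lambda(t)=\infty$ otherwise, with $\lambda\in[-\infty,\infty]$. The envelope $B^\lambda$ rejects $\R(\lambda)$, and its error rate is the family-wise error rate.
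\item The SAM family at a cut-off $c$ consists of the envelopes that are constant for $t\ge c$ and infinite for $t<c$.
\end{itemize}

The oracle envelope $B_\N$ has error rate at most $h/w$, and so has the larger single-step envelope $B_{\{1,\dots,m\}}$. By \emph{closed testing} we mean the procedure with the local tests that reject $\bigcap_{i\in I}H_i$ when $R^1_I\not\le B_I$. These are the level-$h/w$ tests of \citet{HSG19}, who also count the first row in \eqref{eq:BI} and allow one more exceedance. The resulting bound on the number of true hypotheses in a set $S$ is
\[
\overline V_{\rm ct}(S)=\max\{\#(I\cap S):R^1_I\le B_I\}.
\]
For the max\emph{T} family this is the step-down max\emph{T} method.

\section{Plug-in method}\label{sec:plugin}

\subsection{Introduction}

To compute $B_\N$ we need only the numbers $\#(\R^j(t)\cap\N)$ for $j\ge2$. The sets $\R^j(t)$ are selected by random relabellings of the data and not by the observed labelling. This suggests treating them as if they had been specified in advance. We will replace each number by a confidence bound that is valid for a single set only. In contrast, step-down methods and the method of \citet{BB94} use a confidence region for the entire nuisance parameter.

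\subsection{Exact method}

\begin{definition}\label{def:pointwise}
Let $\ell\ge0$. For each $W\subseteq\{1,\dots,m\}$ let $E(W)$ be a set of at most $\ell$ rows, with $E(\emptyset)=\emptyset$. Suppose that $E(W)$ is computed from the columns in $W$, by a rule that commutes with reordering the rows. A \emph{pointwise bound with budget $\ell$} is a data-dependent set function $U$ with
\[
U(S)\ge\max\{\#W:\ W\subseteq S,\ 1\notin E(W)\}\quad\text{for all }S.
\]
\end{definition}

The event $1\in E(W)$ is the rejection event of a level-$\ell/w$ permutation test. Hence, for a fixed $S$, we have $U(S)\ge\#(S\cap\N)$ with probability at least $1-\ell/w$. These bounds are not simultaneous, since the supersets of $W$ are never tested.

\begin{theorem}\label{thm:plugin}
Let $U$ be a pointwise bound with budget $\ell$. Under Assumption \ref{as:inv}, the envelope
\[
B^U=\min\big\{B\in\BB:\ \#\{2\le j\le w:U(\R^j(\cdot))\not\le B\}<h\big\}
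\]
has error rate at most $(h+\ell+\sqrt{2h\ell})/w$.
\end{theorem}

\begin{proof}
We let each row in turn play the role of the observed data and count the rows for which the method fails. Counting arguments of this type are used for the jackknife+ by \citet{BCRT21}.

For $S\subseteq\N$ put $U_j(S)=\max\{\#W:W\subseteq S,\ j\notin E(W)\}$, and let
\[
C_j=\min\big\{B\in\BB:\ \#\{k\ne j:U_j(\R_\N^k(\cdot))\not\le B\}<h\big\}.
\]
Call row $j$ \emph{bad} if $R_\N^j\not\le C_j$, and let $b$ be the number of bad rows. Since $U(\R^k(t))\ge U_1(\R^k_\N(t))$, we have $B^U\ge C_1$. Thus $B^U$ can fail only if row 1 is bad. Badness is defined symmetrically from the columns in $\N$, so by exchangeability this has probability $\EE b/w$. It remains to show that always $b\le h+\ell+\sqrt{2h\ell}$.

List the bad rows as $j_1,\dots,j_b$ with $C_{j_1}\ge\dots\ge C_{j_b}$. For each $k$ choose one cut-off $t_k$ such that the set $W_k=\R_\N^{j_k}(t_k)$ has more than $C_{j_k}(t_k)$ elements. If $k<r$ and $j_r\notin E(W_k)$, then
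\[
U_{j_r}(W_k)=\#W_k>C_{j_k}(t_k)\ge C_{j_r}(t_k).
\]
By the definition of $C_{j_r}$, this occurs for at most $h-1$ values of $k$. Hence $j_r\in E(W_k)$ for at least $r-h$ values $k<r$.

On the other hand, for a given $k$ we have $j_r\in E(W_k)$ for at most $\min(\ell,b-k)$ values $r>k$. We may assume that $b>h+\ell$. Counting the pairs $(k,r)$ in both ways gives
\[
\frac{(b-h)^2}2\le\sum_{r=h+1}^b(r-h)\le\sum_{k=1}^b\min(\ell,b-k)\le\int_0^b\min(\ell,u)\,du=\ell b-\frac{\ell^2}2 .
\]
This rearranges to $(b-h-\ell)^2\le2h\ell$.
\end{proof}

The proof uses only one set $W_k$ per row. This is why neither the number of hypotheses nor the number of cut-offs enters the bound.

\subsection{Trimming}

Fix an integer $0\le d<w$. Let
\[
r_i^j=\#\{k:T_i^k\ge T_i^j\},\qquad \D_j=\{i:r_i^j\le d\}.
\]
Each $i$ lies in at most $d$ of the sets $\D_j$. Since $r_i^1/w$ is the unadjusted permutation \emph{p}-value of $H_i$, the set $\D=\D_1$ consists of the hypotheses that are significant at level $d/w$. We delete these and keep $\K=\{1,\dots,m\}\setminus\D$.

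\begin{corollary}\label{cor:trim}
Let $0<\varepsilon<1$. Under Assumption \ref{as:inv}, the \emph{trimmed envelope} $B^{\rm tr}=B_\K/(1-\varepsilon)$ has error rate at most
\begin{equation}\label{eq:level}
\big(h+d/\varepsilon+\sqrt{2hd/\varepsilon}\big)/w .
\end{equation}
For the max\emph{T} family, $B^{\rm tr}=B_\K$ has error rate at most $(h+d+\sqrt{2hd})/w$.
\end{corollary}

\begin{proof}
Let $E(W)=\{j:\#(W\cap\D_j)>\varepsilon\#W\}$. Since $\sum_j\#(W\cap\D_j)\le d\,\#W$, this set has at most $d/\varepsilon$ elements. If $W\subseteq S$ and $1\notin E(W)$, then $(1-\varepsilon)\#W\le\#(S\cap\K)$. So $U(S)=\#(S\cap\K)/(1-\varepsilon)$ is a pointwise bound. Apply Theorem \ref{thm:plugin} to the family $\{B/(1-\varepsilon):B\in\BB\}$.

For the max\emph{T} family the envelope does not depend on $\varepsilon$, so we may let $\varepsilon\uparrow1$.
\end{proof}

Computing $\K$ takes $O(mw)$ operations, after which the single-step method is run once. For example, one may delete all hypotheses with unadjusted \emph{p}-value at most $0.001$, compute the max\emph{T} threshold at level $0.04$ from the others, and apply it to all hypotheses. The family-wise error rate is then below $0.05$.

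\subsection{The price of adaptation}\label{sec:price}

Consider the max\emph{T} family. Call a method \emph{adaptive} if the following holds for every distribution that satisfies Assumption \ref{as:inv} and under which all false hypotheses lie in $\D$ almost surely: with probability one, the method rejects every false hypothesis that the oracle $B_\N$ rejects.

Trimming is adaptive, because then $\K\subseteq\N$. The next theorem shows that its error bound is the best possible for an adaptive method.

\begin{theorem}\label{thm:price}
Let $w\to\infty$, $h/w\to a$ and $d/w\to s$, where $0<s<a/2$ and $a+s+\sqrt{2as}<1$. There are testing problems, and distributions satisfying Assumption \ref{as:inv}, for which every adaptive method has family-wise error rate at least
\[
a+s+\sqrt{2as}-o(1).
\]
\end{theorem}

\begin{proof}
Let $X$ be a $w\times m$ matrix, let $G$ consist of the $w$ cyclic shifts of its rows, and use all of $G$. Put $T_i(X)=X_{1i}$, and let $H_i$ state that the distribution of column $i$ is invariant under $G$.

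Let $q=d-1$, let $y$ be the largest integer with $y(y+1)/2+q\le qh$, and take $m=h+y+q$. Then $m/w\to a+s+\sqrt{2as}$. For large $w$ we have $y\le h$ and $m\le w$.

We let certain rows \emph{mark} certain columns. For $1\le r\le y$, row $h+r$ marks $r$ of the columns $1,\dots,h$. For $y<r\le y+q$, row $h+r$ marks one of the columns $1,\dots,h$ and all of $h+1,\dots,h+r-1$. The marks on the first $h$ columns are dealt out cyclically. Then each column has at most $q$ marks, and each row $j$ with $h<j\le m$ marks $j-h$ columns, all with index below $j$.

Define a matrix $x$ by $x_{kk}=m+2-k$, by $x_{jk}=1$ if row $j$ marks column $k$, and by $x_{jk}=0$ otherwise. For $j\le m$, the set $\D_j$ of this matrix consists of $j$ and the columns that row $j$ marks. Let $x^{(j)}$ be the shift of $x$ that has row $j$ on top.

Fix $j\le m$. Consider the distribution that keeps the columns in $\D_j$ as in $x^{(j)}$ and applies one uniform random shift to all other columns. Assumption \ref{as:inv} holds. The false hypotheses are exactly those in $\D_j$, and they always lie in $\D$. The outcome $x^{(j)}$ has positive probability. At this outcome, another row $k$ of $x$ has a null entry of at least $x_{jj}$ only if $k<j$ and row $j$ does not mark column $k$. There are at most $h-1$ such rows, so the oracle rejects $H_j$. Therefore every adaptive method rejects $H_j$ at $x^{(j)}$.

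Now let $X$ be uniform on $x^{(1)},\dots,x^{(w)}$. All hypotheses are true and Assumption \ref{as:inv} holds, but the method makes a rejection with probability at least $m/w$.
\end{proof}

\subsection{Weak signals}

Trimming needs a small $d/w$. Weak signals call for a large value, such as $1/2$. Theorem \ref{thm:plugin} allows this too, if we measure the dependence from the data. Let $\Gamma_S$ be the matrix with entries $\Gamma_{ji}=\one\{i\in\D_j\}-d/w$, for $1\le j\le w$ and $i\in S$. Write $\|\Gamma_S\|$ for its largest singular value.

\begin{proposition}\label{prop:storey}
For every $\ell>0$, the function
\begin{equation}\label{eq:storey}
U(S)=\frac{\#(S\cap\K)+\|\Gamma_S\|\sqrt{\#S/\ell}}{1-d/w}
\end{equation}
is a pointwise bound with budget $\ell$.
\end{proposition}

\begin{proof}
The squared row sums of $\Gamma_W$ add up to at most $\|\Gamma_W\|^2\#W$. So at most $\ell$ rows have a sum above $\|\Gamma_W\|\sqrt{\#W/\ell}$. Let these form $E(W)$. If $1\notin E(W)$, then
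\[
(1-d/w)\#W\le\#(W\cap\K)+\|\Gamma_W\|\sqrt{\#W/\ell}.
\]
The right-hand side is increasing in $W$.
\end{proof}

The bound \eqref{eq:storey} is the estimator of \citet{S02}, applied within $S$, plus a penalty for dependence. Its performance is studied in Section \ref{sec:compare}.

\subsection{Approximation method}

We recall the approximation method of \citet[Section 3.3]{HSG19}. Given a current bound $v$ on $V(c)$, it draws a number of uniform random subsets of $\R(c)$ of size $v$. For each subset it recomputes the single-step envelope from that subset together with the hypotheses outside $\R(c)$. The largest result gives the next bound. The method starts from the single-step bound and stops when the bound no longer changes.

\begin{proposition}\label{prop:approx}
Fix $w\ge3$, a nominal level $\alpha\in[1/w,1)$, and the number of random subsets per step. The error rate of the approximation method can be arbitrarily close to one under Assumption \ref{as:inv}.
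\end{proposition}

\begin{proof}
Use the group and statistics from the proof of Theorem \ref{thm:price}, and the SAM family at $c=0$. For each pair of rows take a column with ones in these two rows and zeros elsewhere. Apply one uniform random shift to all these columns, which are the true hypotheses. Add $F$ false hypotheses, each with the fixed column $(1,0,\dots,0)^\top$.

Then $V(0)=w-1$, and $R^j(0)=w-1$ for $j\ge2$, so the single-step bound is $w-1$. As $F\to\infty$, the subsets drawn in the first two steps contain only false hypotheses with probability tending to one. Every row $j\ge2$ then loses the null column that it shares with row 1. So both steps return $w-2$, and the method stops below $V(0)$.
\end{proof}

The violation here is certain in the limit, but small in size. Corollary \ref{cor:trim} limits it in general. Suppose that always $\R(c)\subseteq\D$, as when the cut-off is a permutation \emph{p}-value of at most $d/w$. Then every set of hypotheses used by the approximation method contains $\K$. At nominal level $(h-1)/w$ its output is therefore at least $B_\K$. After division by $1-\varepsilon$ its error rate is at most \eqref{eq:level}, however the subsets are chosen.

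\section{Oracle property}\label{sec:oracle}

\subsection{Setting}

We now compare with a stronger oracle, who knows $\N$ and the joint distribution of the null statistics. This oracle can report any non-random envelope $B^*$ with a small enough error rate. For the max\emph{T} family this is the benchmark of \citet{MMB11}.

Let $X$ contain $m$ variables measured on $n$ individuals, and let $G$ consist of all permutations of the individuals. Let $Z_k=(X_{ki})_{i\in\N}$, and assume that $Z_1,\dots,Z_n$ are independent and identically distributed. This implies Assumption \ref{as:inv}. The dependence between the variables is unrestricted.

Let $y_1,\dots,y_n$ be fixed outcome scores that sum to zero and are bounded uniformly in $n$, for example centred group labels. We take
\[
T_i(X)=\Big|n^{-1/2}\sum_{k=1}^ny_ku_{ki}\Big|
\]
with one of the following choices.
\begin{itemize}
\item[(R)] The score $u_{ki}$ is $\sqrt{12}/n$ times the mid-rank of $X_{ki}$ within variable $i$. This gives the Wilcoxon and Spearman tests. No further assumption is made.
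\item[(T)] The score is $u_{ki}=(X_{ki}-\bar X_i)/\hat\sigma_i$, where $\hat\sigma_i^2=n^{-1}\sum_k(X_{ki}-\bar X_i)^2$ and $0/0=0$. This gives the correlation test, which for two groups is equivalent to the pooled \emph{t}-test. We assume that each null variable, standardized to a variable $\xi$ with mean 0 and variance 1, satisfies $\EE\exp(\xi^2/\kappa^2)\le2$ for a fixed $\kappa$.
\end{itemize}
The distribution, $m$, $\BB$, $B^*$ and the tuning parameters may all depend on $n$.

A false hypothesis with a tiny effect cannot be told from a true one, so some condition on the signals is needed. With $g$ a further independent uniform element of $G$, let
\[
\omega(B^*)=\sum_{i\notin\N}\EE\left[\frac{\one\{r_i^1\ge d\}}{\max\{1,B^*(T_i(gX))\}}\right].
\]
For the max\emph{T} family and ranks without ties, this is the expected number of false hypotheses with unadjusted \emph{p}-value at least $d/w$, times the oracle's \emph{p}-value cut-off. It is small if these missed hypotheses are few compared with the effective number of true hypotheses. The detected false hypotheses may be arbitrarily numerous.

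\subsection{Performance of the trimmed envelope}

\begin{theorem}\label{thm:oracle}
In case (R) or (T), let $n\to\infty$ with $\log m=o(n)$, $w\to\infty$ and $h/w\to\alpha\in(0,1)$. Let $B^*$ be non-random envelopes with
\[
\limsup\PP(V\not\le B^*)<\alpha\qquad\text{and}\qquad\omega(B^*)\to0 .
\]
Then for all $\theta,\eta>0$, with probability tending to one, $B_\K\le B$ for every $B\in\BB$ that satisfies
\[
B(t)\ge(1+\theta)B^*(t-\eta)\quad\text{for all }t.
\]
\end{theorem}

To apply the theorem, let $\varepsilon\to0$ and $d/(w\varepsilon)\to0$, as slowly as desired. Take the largest $h$ for which \eqref{eq:level} is at most $\alpha$, so that $h/w\to\alpha$. Then $B^{\rm tr}=(1+o(1))B_\K$ is a confidence envelope in finite samples. Within the chosen family it matches the oracle, up to an arbitrarily small change in the level, in the number of false positives, and in the cut-off on the \emph{z}-scale. The case $d=0$ shows that the original single-step envelope has this property when the false hypotheses are sparse.

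The proof rests on two lemmas. The first deals with the false hypotheses that are kept.

\begin{lemma}\label{lem:missed}
For $j\ge2$ and $0<\zeta\le1$ we have $\PP(R^j_{\K\setminus\N}\not\le\zeta B^*)\le\omega(B^*)/\zeta$.
\end{lemma}

\begin{proof}
Let $M$ be the set of $i\notin\N$ with $\#\{k\ne j:T_i^k\ge T_i^1\}\ge d$. It contains $\K\setminus\N$, and all its elements have $r_i^1\ge d$.

Suppose that $R_M^j(t)>\zeta B^*(t)$. Being a positive integer, $R_M^j(t)$ is then at least $\zeta\max\{1,B^*(t)\}$. Each $i$ that it counts has $B^*(T_i^j)\le B^*(t)$. Hence
\[
\sum_{i\in M}\frac1{\max\{1,B^*(T_i^j)\}}\ge\zeta .
\]
Since $g_j$ is independent of $(X,M)$, this sum has mean at most $\omega(B^*)$. Apply Markov's inequality.
\end{proof}

The second lemma says that the null data $Z=(Z_1,\dots,Z_n)$ can be moved into any set of non-negligible probability, while each single permuted statistic is unlikely to drop. It is proved in the Supplementary Material.

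\begin{lemma}\label{lem:coupling}
In case (R) or (T), let $\log m=o(n)$. Let $A=A_n$ be sets with $\PP(Z\in A)\ge\gamma$ for a fixed $\gamma>0$. Then $Z$ can be coupled with a random element $Z'$ of $A$ such that, for $g$ uniform on $G$ and independent of $(Z,Z')$, and for every $\eta>0$,
\[
Q:=\max_{i\in\N}\PP\big\{T_i(gZ')<T_i(gZ)-\eta\ \big|\ Z,g\big\}\to0\quad\text{in probability}.
\]
\end{lemma}

The maximum stands outside the probability. So we never need all $m$ statistics to be stable at once, and no Gaussian approximation is involved.

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Choose $\alpha^*,\gamma>0$ such that, for large $n$, we have $\PP(V\not\le B^*)\le\alpha^*$ and $\alpha^*+4\gamma\le h/w$. Choose $\zeta\in(0,1)$ with $(1-\zeta)^{-1}+\zeta\le1+\theta$. For null data $z$ write $V(t,z)=\#\{i\in\N:T_i(z)>t\}$, and define
\begin{align*}
F(z)&=\PP\{V(t,gz)>B^*(t)\text{ for some }t\},\\
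F^+(z)&=\PP\{(1-\zeta)V(t+\eta,gz)>B^*(t)\text{ for some }t\}.
\end{align*}
Since $gZ$ is distributed as $Z$, we have $\EE F(Z)\le\alpha^*$. By Markov's inequality the set $A=\{F\le\alpha^*+\gamma\}$ has probability at least $\gamma$. Take $Z'$ from Lemma \ref{lem:coupling}.

Condition on $(Z,g)$, and suppose that $(1-\zeta)V(t+\eta,gZ)>B^*(t)$ for some $t$. Fix such a $t$ and let $W=\{i\in\N:T_i(gZ)>t+\eta\}$. If $V(t,gZ')\le B^*(t)$, then more than $\zeta\#W$ elements of $W$ satisfy $T_i(gZ')<T_i(gZ)-\eta$. The conditional mean of the number of such elements is at most $Q\,\#W$. So this event has conditional probability at most $Q/\zeta$. Averaging over $g$ gives
\[
F^+(Z)\le\EE\{F(Z')\mid Z\}+\EE(Q\mid Z)/\zeta\le\alpha^*+\gamma+o_P(1).
\]

Given $X$, the rows $2,\dots,w$ are independent. By Chebyshev's inequality, with probability tending to one, fewer than $(\alpha^*+3\gamma)w$ of them violate
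\[
R^j_\N(t)\le(1-\zeta)^{-1}B^*(t-\eta)\quad\text{for all }t.
\]
By Lemma \ref{lem:missed} and Markov's inequality, with probability tending to one, fewer than $\gamma w$ of them violate $R^j_{\K\setminus\N}\le\zeta B^*$. Together these are fewer than $h$ rows. Since $B^*$ is non-increasing, all other rows $j\ge2$ satisfy $R_\K^j(t)\le(1+\theta)B^*(t-\eta)$ for all $t$. The claim follows from \eqref{eq:BI}.
\end{proof}

\subsection{The number of hypotheses}

The condition $\log m=o(n)$ cannot be weakened for any method, whether or not it uses permutations.

\begin{theorem}\label{thm:lower}
Let $\log m\ge cn$ for a fixed $c>0$, and consider two equal groups, with $y_k=\pm1$. In both cases (R) and (T) there are distributions with all hypotheses true, and thresholds $\lambda^*$ with $\limsup\PP(\max_iT_i>\lambda^*)<\alpha$, such that the following holds. If the threshold $\hat\lambda$ of some method satisfies $\PP(\hat\lambda\le\lambda^*+\eta)\to1$ for some constant $\eta$, then along another sequence of distributions in the same model its family-wise error rate has lower limit above $\alpha$.
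\end{theorem}

\begin{proof}
Let $q_0=\min(c,1/4)$ and fix $u\ge0$. Each individual is \emph{active} with probability $q_0+u/\sqrt n$. An active individual has $m$ independent random signs as measurements, and an inactive one has only zeros. These variables satisfy the condition in (T). Let $r_1,r_2$ be the numbers of active individuals in the two groups, and let $r=r_1+r_2$. Since $m2^{-r}\to\infty$ in probability, with probability tending to one some variable equals $y_k$ for every active $k$.

In case (R), $T_i=\sqrt{12}\,n^{-3/2}|\sum\operatorname{sign}(X_{ki}-X_{k'i})|$, where the sum is over $k$ in the first group and $k'$ in the second. Pairs of inactive individuals contribute 0. For the special variable all other pairs contribute 1. Hence
\[
\max_iT_i=\sqrt{12}\,n^{-3/2}(nr/2-r_1r_2).
\]
In case (T), the special variable has $T_i^2\ge r$. Every centred variable is constant on the inactive individuals. Projecting $y$ on the space of such vectors shows that $T_i^2\le r+(r_1-r_2)^2/(n-r)$ for all $i$. Hence $\max_iT_i=\sqrt r+o_P(1)$.

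In both cases the delta method shows that $\max_iT_i-b_n$ converges in distribution to $N(\beta u,\sigma^2)$, where $b_n$, $\beta>0$ and $\sigma>0$ do not depend on $u$. Take the distributions with $u=0$, and $\lambda^*=b_n+z$ with $\PP\{N(0,\sigma^2)>z\}<\alpha$.

The chi-squared divergence of the distribution with parameter $u$ from that with parameter 0 is $O(1/n)$ per individual. So the likelihood ratio of the sample has bounded second moment, and $\PP(\hat\lambda\le\lambda^*+\eta)\to1$ holds for every $u$ if it holds for $u=0$. The family-wise error rate then has lower limit at least $\PP\{N(\beta u,\sigma^2)>z+\eta\}$. This exceeds $\alpha$ for large $u$.
\end{proof}

\section{Comparison with closed testing}\label{sec:compare}

\subsection{Comparison for fixed data}

An envelope $B$ implies the bound $\overline V_B(S)=\max\{\#(I\cap S):R_I^1\le B\}$ on the number of true hypotheses in any set $S$.

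\begin{proposition}\label{prop:dom}
Suppose that all candidate envelopes are infinite below a cut-off $c$. Whenever $\R(c)\subseteq\D$, we have $\overline V_{B_\K}(S)\le\overline V_{\rm ct}(S)$ for all $S$.
\end{proposition}

\begin{proof}
For $t\ge c$ we have $R^1_{I\cup\K}(t)=R^1_I(t)$. Moreover $B_\K\le B_{I\cup\K}$. So $R_I^1\le B_\K$ implies $R^1_{I\cup\K}\le B_{I\cup\K}$.
\end{proof}

In this situation trimming can lose to closed testing only through the correction in Corollary \ref{cor:trim}. We now show that it can gain much more.

\subsection{Comparison in a Gaussian model}

Let $T_i^j=|\xi_i^j+\mu_i\one\{j=1\}|$, where $\xi^1,\dots,\xi^w$ are independent copies of a Gaussian vector with standard normal coordinates, and $\mu_i=0$ for $i\in\N$. This is the usual large-sample form of the matrix of permuted statistics under local alternatives. Theorem \ref{thm:plugin} applies, as its proof uses only exchangeability. In both propositions below, each method uses the largest $h$ for which its error bound is at most a fixed $\alpha\in(0,1)$.

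\begin{proposition}\label{prop:gap}
Let there be $q$ false hypotheses, with independent statistics and $\mu_i=\mu=\sqrt{1.5\log q}$. Let the true hypotheses form $\lfloor q^{2/3}\rfloor$ blocks of any size, with identical statistics within a block. Take the max\emph{T} family, $w=\lceil\log q\rceil$ and $d=2$. As $q\to\infty$, the fraction of false hypotheses rejected tends in probability to one for trimming, and to zero for closed testing.
\end{proposition}

\begin{proof}
A false hypothesis has $r_i^1\ge2$ with probability at most $w\exp(-\mu^2/4)=wq^{-3/8}$. Let $\lambda=\sqrt{1.4\log q}$. As in Lemma \ref{lem:missed}, a given row $j\ge2$ has a kept statistic above $\lambda$ with probability at most
\[
(q^{2/3}+wq^{5/8})\,q^{-0.7}=o(1/w).
\]
So the trimmed threshold is at most $\lambda$ with probability tending to one. Since $\mu-\lambda\to\infty$, the first claim follows.

Let $I$ be the set of false hypotheses with $T_i^1\le\sqrt{1.8\log q}$. It has $q-o_P(q)$ elements. Given that $\#I\ge q/2$, a row $j\ge2$ stays below $\sqrt{1.8\log q}$ on $I$ with probability at most $\exp(-q^{0.1-o(1)})$. So with probability tending to one the local test of $I$ does not reject, and then closed testing rejects no element of $I$.
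\end{proof}

There is also a gain for independent tests with a fixed signal strength.

\begin{proposition}\label{prop:weak}
Let all statistics be independent. Let a fraction $\pi_0\in(0,1)$ of the hypotheses be true, and let the others have a fixed mean $\mu\ne0$. For $0<s<1$ put
\[
L(s)=1+\frac{1-\pi_0}{\pi_0}\cdot\frac{\PP(|\xi+\mu|\le z_s)}{1-s},
\]
where $\xi$ is standard normal and $\PP(|\xi|>z_s)=s$. Take the SAM family at $c=z_p$. Let $m\to\infty$ and then $w\to\infty$, with $d/w\to s$ and $\ell=\sqrt w$. Then $U$ from \eqref{eq:storey} gives $B^U(c)/V(c)\to L(s)$ in probability, while
\[
\overline V_{\rm ct}(\R(c))/V(c)\ge L(p)-o_P(1).
\]
\end{proposition}

\begin{proof}
We have $V(c)/m\to\pi_0p$. Fix $j\ge2$ and let $S=\R^j(c)$. By the law of large numbers, $\#(S\cap\K)/m$ converges as $m\to\infty$ to a limit that does not depend on $j$. As $w\to\infty$ this limit tends to $\pi_0p(1-s)L(s)$.

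It remains to bound the penalty. Let $v\in\mathbb{R}^w$ be a unit vector, and let $\bar v$ be the mean of its entries other than $v_1$ and $v_j$. Each column of $\Gamma$ sums to zero, so $\sum_kv_k\Gamma_{ki}=\sum_k(v_k-\bar v)\Gamma_{ki}$. The terms $k=1,j$ contribute at most 4 in absolute value. Given $i\in S$, the other entries are exchangeable and their coefficients sum to zero, so their contribution has second moment at most 1. Hence $\Gamma_S\Gamma_S^\top/\#S$ converges to a matrix of norm at most 25. The penalty $\|\Gamma_S\|\sqrt{\#S/\ell}$ is thus at most $(5+o_P(1))\#S/\sqrt\ell$, which is negligible as $w\to\infty$.

For closed testing, fix $0<u<\pi_0pL(p)$. Let $I$ consist of all hypotheses outside $\R(c)$ and the first $\lfloor um\rfloor$ elements of $\R(c)$. There are enough of these with probability tending to one, as $u<p$. For $j\ge2$,
\[
R_I^j(c)/m\to p\{(1-p)\pi_0L(p)+u\}>u .
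\]
So the local test of $I$ does not reject, and $\overline V_{\rm ct}(\R(c))\ge\lfloor um\rfloor$.
\end{proof}

The function $L$ is decreasing. For $\pi_0=1/2$, $\mu=2$ and $p=0.001$, closed testing overstates the number of false positives by a factor of at least $1.90$ in this limit. For the plug-in method with $s=1/2$ the factor is $1.18$.

\section{Discussion}

The exponential search in permutation-based closed testing comes from treating the set of true hypotheses simultaneously. Theorem \ref{thm:plugin} shows that pointwise information is enough. This does not contradict \citet{GHS21}, whose theorem allows arbitrary local tests. We compare with closed testing for the standard local tests, and we pay a price in the level.

That price vanishes asymptotically, but it matters in finite samples. If few hypotheses are false, trimming will usually be somewhat less powerful than the single-step method. We have not studied numerically how to choose $d$, $\varepsilon$ and $\ell$. Like $\BB$, they must be fixed in advance.

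Theorem \ref{thm:oracle} is asymptotic and compares with non-random envelopes for the given statistics. Methods that estimate latent factors can improve on this benchmark in suitable models. The theorem also allows a small shift of the cut-off, which \citet{MMB11} do not need in their block model. Finally, the condition $\omega(B^*)\to0$ is sufficient, and we do not claim that it is necessary. The best possible adaptation to weak signals under strong dependence remains to be determined.

\newpage
\section*{Supplementary material: proof of Lemma \ref{lem:coupling}}

The coupling in Step 1 and inequality \eqref{eq:S1} are due to \citet{Ma96}. Step 2 uses the martingale method for permutations of \citet{Mau79}. We give the arguments in full.

By rescaling we may assume that $|y_k|\le1$. Permuting the individuals by $g$ amounts to replacing $y_k$ by $y_{\pi(k)}$, where $\pi$ is a uniform permutation. The index $i$ ranges over $\N$.

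\subsection*{Step 1: the coupling}

Let $P$ be the distribution of one $Z_k$, and let $H=\log(1/\gamma)$. We construct $Z'_1,\dots,Z'_n$ in order, together with a set $J$ of replaced individuals.

Under $P^n(\cdot\mid A)$, let $f_k$ be the $P$-density of the $k$th observation given that the earlier ones equal $Z'_1,\dots,Z'_{k-1}$. Put
\[
\tau_k=\int(f_k-1)^+dP=\int(1-f_k)^+dP.
\]
With probability $\min\{1,f_k(Z_k)\}$ set $Z_k'=Z_k$. Otherwise put $k$ in $J$ and draw $Z'_k$ from the density $(f_k-1)^+/\tau_k$. Since $Z_k$ is independent of $Z'_1,\dots,Z'_{k-1}$, the conditional density of $Z_k'$ is $f_k$. So $Z'$ has distribution $P^n(\cdot\mid A)$.

Let $\varphi(u)=u\log u-u+1$. The chain rule for relative entropy gives
\[
\sum_k\EE\int\varphi(f_k)\,dP=\log\frac1{P^n(A)}\le H.
\]
Let $p_k=\PP(k\in J\mid Z)=\EE\{(1-f_k(Z_k))^+\mid Z\}$. Since $(1-u)^2\le2\varphi(u)$ on $[0,1]$, Jensen's inequality bounds the Euclidean norm of $p$:
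\begin{equation}\label{eq:S1}
\EE\|p\|^2\le2H.
\end{equation}

We also need that, for functions $\psi_i\ge0$ and any $\lambda>0$,
\begin{equation}\label{eq:S2}
\EE\max_i\EE\Big\{\sum_{k\in J}\psi_i(Z'_k)\,\Big|\,Z\Big\}\le\frac H\lambda+\frac{n\lambda}2\max_i\int\psi_i^2e^{\lambda\psi_i}dP .
\end{equation}
To see this, condition on $Z$ and $Z'_1,\dots,Z'_{k-1}$. The $k$th term has conditional mean
\[
\tau_k^{-1}(1-f_k(Z_k))^+\int\psi_i\,(f_k-1)^+dP,
\]
read as zero if $\tau_k=0$. Young's inequality gives $(u-1)^+x\le\varphi(u)+e^x-1-x\le\varphi(u)+x^2e^x/2$ for $u,x\ge0$. So the integral is at most
\[
\frac1\lambda\int\varphi(f_k)\,dP+\frac\lambda2\max_i\int\psi_i^2e^{\lambda\psi_i}dP,
\]
which depends on neither $i$ nor $Z_k$. The factor before the integral has mean at most one over $Z_k$. Summing over $k$ proves \eqref{eq:S2}.

\subsection*{Step 2: bounded perturbations, and case (R)}

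Let $v_{ki}$ be functions of $(Z,Z')$ with $|v_{ki}|\le\one\{k\in J\}+\#J/n$, and put
\[
\Phi_i(\pi)=\EE\Big\{\Big|n^{-1/2}\sum_ky_{\pi(k)}v_{ki}\Big|\ \Big|\ Z,\pi\Big\}.
\]
We claim that
\begin{equation}\label{eq:S3}
\EE\max_i\Phi_i(\pi)=O\big(n^{-1/4}+\sqrt{\log(m)/n}\big).
\end{equation}

Fix $Z$, and write $\EE_\pi$ for the mean over $\pi$. For fixed $v$, the quantity $n^{-1/2}\sum_ky_{\pi(k)}v_{ki}$ has mean zero and variance at most $\sum_kv_{ki}^2/(n-1)\le4\#J/(n-1)$. Also $\EE(\#J\mid Z)\le\sqrt n\|p\|$. Hence
\[
\EE_\pi\Phi_i\le2\big\{\sqrt n\|p\|/(n-1)\big\}^{1/2}.
\]

Let $c_k=n^{-1/2}(p_k+\bar p)$, where $\bar p$ is the mean of the $p_k$. Then $\|c\|\le2\|p\|/\sqrt n$. Swapping $\pi(k)$ and $\pi(k')$ changes $\Phi_i$ by at most $2(c_k+c_{k'})$.

Reveal the values $\pi(k)$ in order of decreasing $c_k$. Given the earlier values, the completions of two possible values of $\pi(k)$ are matched one-to-one by a swap with a later position. So the corresponding martingale increment of $\Phi_i$ has range at most $4c_k$. Hoeffding's lemma gives
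\[
\EE_\pi\exp\{\lambda(\Phi_i-\EE_\pi\Phi_i)\}\le\exp(2\lambda^2\|c\|^2),
\]
and therefore
\[
\EE_\pi\max_i(\Phi_i-\EE_\pi\Phi_i)\le2\|c\|\sqrt{2\log m}\le4\|p\|\sqrt{2\log(m)/n}.
\]
Averaging over $Z$ and using \eqref{eq:S1} proves \eqref{eq:S3}.

In passing from $Z$ to $Z'$, a mid-rank changes by at most $\#J$ if $k\notin J$, and by at most $n$ if $k\in J$. So we can take $v_{ki}$ to be this change divided by $n$. Markov's inequality gives $Q\le\sqrt{12}\max_i\Phi_i/\eta$, which proves case (R).

\subsection*{Step 3: case (T)}

The statistics are invariant under affine changes of each variable, so we may take the null variables to be standardized. Let $S_i(z)=n^{-1/2}\sum_ky_{\pi(k)}z_{ki}$, so that $T_i(gz)=|S_i(z)|/\hat\sigma_i(z)$. Put $\Delta_i=|S_i(Z)-S_i(Z')|$. We first show that
\begin{equation}\label{eq:S4}
\max_i\EE(\Delta_i\mid Z,\pi)\to0\quad\text{in probability}.
\end{equation}

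For $C>0$ write $\tilde z=z\one\{|z|>C\}$. Define $\Phi_i$ as in Step 2, with $v_{ki}$ the change in the bounded part $z_{ki}-\tilde z_{ki}$ divided by $2C$. By the Cauchy--Schwarz inequality,
\[
\EE(\Delta_i\mid Z,\pi)\le2C\Phi_i+\|p\|\Big(\frac1n\sum_k\tilde Z_{ki}^2\Big)^{1/2}+n^{-1/2}\,\EE\Big(\sum_{k\in J}|\tilde Z'_{ki}|\,\Big|\,Z\Big).
\]
We bound the expected maximum over $i$ of each term. For the first it tends to zero by \eqref{eq:S3}.

For the second, the moment condition gives $\EE\exp\{\tilde Z_{ki}^2/(2\kappa^2)\}\le1+2e^{-C^2/(2\kappa^2)}$. Bounding the maximum of the exponentials by their sum and using Jensen's inequality, we get
\[
\EE\max_i\frac1n\sum_k\tilde Z_{ki}^2\le2\kappa^2\Big\{\frac{\log m}n+2e^{-C^2/(2\kappa^2)}\Big\}.
\]
With \eqref{eq:S1}, this makes the second term negligible as $n\to\infty$ and then $C\to\infty$.

For the third, apply \eqref{eq:S2} with $\lambda=M/\sqrt n$, where $M>0$ is a constant. For $n\ge M^2$ this gives the bound
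\[
\frac HM+\frac M2\max_i\EE\big(Z_{1i}^2e^{|Z_{1i}|}\one\{|Z_{1i}|>C\}\big).
\]
By the moment condition, the last maximum tends to zero as $C\to\infty$, uniformly in $n$. Letting $n$, $C$ and $M$ tend to infinity in this order proves \eqref{eq:S4}.

It remains to treat the denominators. By Bernstein's inequality and $\log m=o(n)$, with probability tending to one we have $\hat\sigma_i(Z)\ge1/2$ and $|\bar Z_i|\le1$ for all $i$. On this event,
\[
\hat\sigma_i^2(Z')\le\frac1n\sum_k(Z'_{ki}-\bar Z_i)^2\le\hat\sigma_i^2(Z)+\delta_i,\qquad\text{where }\delta_i=\frac2n\sum_{k\in J}\big\{(Z'_{ki})^2+1\big\}.
\]
Hence $\hat\sigma_i(Z')\le(1+2\delta_i)\hat\sigma_i(Z)$, and so
\[
T_i(gZ')\ge\frac{|S_i(Z')|}{(1+2\delta_i)\hat\sigma_i(Z)}\ge T_i(gZ)-4\delta_i|S_i(Z)|-2\Delta_i .
\]
Inequality \eqref{eq:S2} with $\psi_i(z)=z_i^2+1$ and $\lambda=n^{-1/2}$ gives $\max_i\EE(\delta_i\mid Z)=O_P(n^{-1/2})$. The sums $S_i(Z)$ are uniformly sub-Gaussian, so $\max_i|S_i(Z)|=O_P(\sqrt{\log(2m)})$. Together with \eqref{eq:S4}, this yields
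\[
\max_i\EE\big\{4\delta_i|S_i(Z)|+2\Delta_i\ \big|\ Z,\pi\big\}\to0\quad\text{in probability}.
\]
Markov's inequality now shows that $Q\to0$ in probability. \qed

\end{document}
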